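# Distribution-free Kolmogorov statistics and the minimal penalty for independent block identification in high-dimensional time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate Kolmogorov statistics depend on the unknown copula and, for time series, on the unknown serial dependence. We prove that both influences disappear, to first order, when the dimension $d$ grows with the sample size $n$. The conditions are $n/d\to\infty$, mixing, and asymptotic independence of extreme values. They hold for Gaussian time series with well-conditioned spectra and geometrically decaying autocovariances. We then determine the exact minimal penalty of the binary splitting estimator of independent blocks introduced by Leonardi et al. It depends on the process only through the lengths of the blocks. When these are $o(d)$, it is asymptotically equal to the uniform error of the empirical distribution function, and below it the estimator finds no point of independence. The explicit penalty $1.22\sqrt{d/n}$ exceeds the minimal one for every block structure.

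**Keywords:** Model selection, minimal penalty, Kolmogorov–Smirnov statistic, universality, structure estimation.

**MSC:** 62M10; 62G30; 60G15

## 1 Introduction

Suppose that a river is monitored at hundreds of stations, and that we wish to cut it into stretches whose records are independent. Leonardi et al. (2021) proposed to cut wherever the empirical distribution function is uniformly close to the product of its two marginals. A penalty $\lambda_n$ fixes the meaning of "close". For a fixed number $d$ of stations, they proved consistency when $\lambda_n$ vanishes more slowly than the error of the estimated distribution function. They left open the choice of $\lambda_n$ and the treatment of dependent Gaussian processes. Although the method is meant for large $d$, their theory does not let $d$ grow.

The obstacle to choosing $\lambda_n$ is an old one. Beyond dimension one, the Kolmogorov statistic is not distribution-free (Simpson, 1951). The same difficulty affects the independence statistic of Blum et al. (1961) when it is applied to two vectors. For iid data there are conservative tail bounds (Kiefer, 1961; Adler and Brown, 1986). For time series, the limit also involves the joint laws at all lags (Doukhan et al., 1995).

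In growing dimension, the order $\sqrt{d/n}$ is known for iid uniform points (Heinrich et al., 2001; Doerr, 2014), and Suzuki (2026) gives recent explicit constants in related discrepancy bounds. Independent blocks of discrete iid vectors were studied by Castro et al. (2018). Independence of entire processes, in fixed dimension, is treated by Ryabko (2017), Yao (2026) and Yao et al. (2026). These works do not locate the penalty at which the estimator starts to succeed.

We show that high dimension removes the obstacle. To first order, both Kolmogorov statistics take the values they would take if all $nd$ observations were independent. This holds even when neighbouring stations and consecutive days have correlation $0.99$. The reason is that an orthant of non-negligible probability has almost all its faces at marginal quantiles $1-O(1/d)$, so only dependence between extremes matters. An analogue for sample maxima is the theorem of Berman (1964). Here a whole empirical process must be controlled, including the faces at ordinary quantiles, where dependence persists. As a consequence we obtain a minimal penalty in the sense of Birgé and Massart (2007).

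Section 2 states the result on Kolmogorov statistics, and Section 3 applies it to binary splitting. Section 4 gives examples and Section 5 discusses limitations. The proofs are in Section 6.

## 2 Kolmogorov statistics in high dimension

For each $n$, let $\{\mathbf X^{(t)}:t\in\mathbb Z\}$ be a stationary process in $\mathbb R^d$, $d=d_n$, observed at $t=1,\dots,n$. Its marginal distribution function $F$ has continuous one-dimensional marginals $F_j$. Write $\widehat F$ for the empirical distribution function, and $F_J,\widehat F_J$ for the marginals on $J\subseteq\{1,\dots,d\}$. For disjoint nonempty $J,J'$ put
$$K_n(J)=\sup|\widehat F_J-F_J|,\qquad D_n(J,J')=\sup|\widehat F_{J\cup J'}-\widehat F_J\widehat F_{J'}|.$$

Let $\rho(h)$ be the maximal correlation between $\mathbf X^{(0)}$ and $\mathbf X^{(h)}$, and let $\beta(h)$ be the absolute regularity coefficient of the process. Set $r=n/d$. We use two conditions.

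**(M)** We have $d\to\infty$, $r\to\infty$ and $n\beta(\lfloor r^{1/6}\rfloor)\to0$. Moreover $\rho(h)\le\rho_h$, for a summable sequence $(\rho_h)$ that does not depend on $n$.

**(E)** For every fixed $M>0$ and $h\ge1$, uniformly in $\mathbf x,\mathbf y\in[1-M/d,1]^d$,
$$\mathbb P\big(F_j(X_j^{(0)})\le x_j,\ F_j(X_j^{(h)})\le y_j\text{ for all }j\big)-\prod_{j=1}^d x_jy_j\longrightarrow0 .$$

For iid data, (M) only asks that $d\to\infty$ and $n/d\to\infty$. Condition (E) involves only the extreme upper tails.

The reference values come from independent uniform data. Let $\mathbb B_k$ be the pinned Brownian sheet on $[0,1]^k$, with covariance
$$R_k(\mathbf x,\mathbf x')=\prod_j(x_j\wedge x_j')-\prod_jx_jx_j'.$$
Let $\mathbb B_{k,k'}$ be the centered Gaussian field on $[0,1]^k\times[0,1]^{k'}$ with covariance $R_k(\mathbf x,\mathbf x')R_{k'}(\mathbf y,\mathbf y')$. Define
$$m(k)=\mathbb E\sup\mathbb B_k,\qquad m(k,k')=\mathbb E\sup\mathbb B_{k,k'}.$$

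**Theorem 1** *Under (M) and (E),*
$$\max_J\big|\sqrt n\,K_n(J)-m(|J|)\big|=o_P(\sqrt d),\qquad \max_{J,J'}\big|\sqrt n\,D_n(J,J')-m(|J|,|J'|)\big|=o_P(\sqrt d).$$
*The first maximum is over all intervals. The second is over all pairs of disjoint intervals such that $F_{J\cup J'}=F_JF_{J'}$.*

The two subvectors need only be independent at equal times. The next result gives the size of the reference values.

**Proposition 2** *The limit $\kappa=\lim m(d)/\sqrt d$ exists, and*
$$0.707<1/\sqrt2\le\kappa\le\sqrt{2/e}<0.858 .$$
*Uniformly in $k,k'\ge1$ with $k+k'\le d$,*
$$\kappa\sqrt{k+k'}-o(\sqrt d)\le 2m(k,k')\le\kappa(\sqrt k+\sqrt{k'})+o(\sqrt d).\tag{1}$$

**Remark 3** *Under (M) and (E), the coverage probability of the band $\widehat F\pm c\sqrt{d/n}$ tends to one if $c>\kappa$ and to zero if $c<\kappa$. In particular, $c=0.86$ is valid without estimating a copula or a long-run covariance.*

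## 3 The minimal penalty for binary splitting

A *cut* of an interval $I$ is a point $u\in I$ with $u<\max I$. It divides $I$ into $I_{\le u}$ and $I_{>u}$. Let $U^*$ be the set of cuts of $\{1,\dots,d\}$ across which $F$ factorizes. It divides the coordinates into mutually independent *blocks*, whose largest length we denote by $b$. The dependence inside the blocks is measured by
$$\alpha=\min_{B}\ \min_{u\text{ cut of }B}\ \sup|F_B-F_{B_{\le u}}F_{B_{>u}}|,$$
where $B$ runs over the blocks and $\min\emptyset=\infty$. All these quantities may depend on $n$.

The algorithm of Leonardi et al. (2021) starts from $I=\{1,\dots,d\}$. Their criterion charges $\lambda_n$ for leaving $I$ whole, and $D_n(I_{\le u},I_{>u})+\lambda_n/2$ for cutting at $u$. Thus $I$ is divided, at a minimizing cut, when
$$\min_uD_n(I_{\le u},I_{>u})<\lambda_n/2,$$
and the rule is repeated on both parts. The treatment of ties will not matter. Let $\widehat U_n$ be the set of cuts made.

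Define
$$\lambda_n^*=\frac2{\sqrt n}\ \max_I\ \min_{u\in U^*,\ u\text{ cut of }I}m(|I_{\le u}|,|I_{>u}|),\tag{2}$$
where $I$ runs over the unions of two or more consecutive blocks. Set $\lambda_n^*=0$ if $U^*=\emptyset$. This number depends only on $n$ and on the sequence of block lengths.

**Theorem 4** *Assume (M) and (E). Fix $\varepsilon>0$ and put $\varepsilon_n=\varepsilon\sqrt{d/n}$.*

1. *If $\lambda_n\le\lambda_n^*-\varepsilon_n$, then $\mathbb P(\widehat U_n=U^*)\to0$.*
2. *If $\lambda_n^*+\varepsilon_n\le\lambda_n\le2\alpha-6\kappa\sqrt{b/n}-\varepsilon_n$, then $\mathbb P(\widehat U_n=U^*)\to1$.*
3. *If $\lambda_n\ge2\alpha+6\kappa\sqrt{b/n}+\varepsilon_n$, then $\mathbb P(\widehat U_n=U^*)\to0$.*

**Corollary 5** *Assume (M) and (E).*

1. *Whatever the block lengths, the penalty $\lambda_n=1.22\sqrt{d/n}$ gives $\mathbb P(\widehat U_n=U^*)\to1$, provided that $\alpha\ge3.2\sqrt{d/n}$.*
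2. *If $b=o(d)$, then*
$$\lambda_n^*=(\kappa+o(1))\sqrt{d/n}=(1+o_P(1))\sup|\widehat F-F|.$$
*Up to $o(\sqrt{d/n})$ at each end, the consistent penalties are exactly those between $\kappa\sqrt{d/n}$ and $2\alpha$. If $\lambda_n\le(\kappa-\varepsilon)\sqrt{d/n}$, then $\mathbb P(\widehat U_n=\emptyset)\to1$.*

The sufficient condition of Leonardi et al. asks that the ratio of the penalty to the estimation error diverge. For short blocks in high dimension, the critical value of this ratio is one. In that setting the penalty $n^{-0.4}$, which they used for $d=5$, returns the empty set with probability tending to one once $d\ge3n^{1/5}$.

## 4 Examples

### 4.1 Gaussian time series

**Corollary 6** *Let $X_j^{(t)}$ be a strictly increasing function of $Y_j^{(t)}$, the same for all $t$, where $\{\mathbf Y^{(t)}\}$ is a stationary Gaussian process with autocovariance matrices $\Sigma(h)$. Suppose that, for constants $c,C>0$ and $\theta\in(0,1)$ not depending on $n$,*
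$$\|\Sigma(h)\|_{\rm op}\le C\theta^{|h|},\qquad \sum_{h\in\mathbb Z}\Sigma(h)e^{-ih\omega}\succeq c\,\mathrm{Id}\quad\text{for all }\omega .$$
*If $d\to\infty$ and $n/(d\log^6n)\to\infty$, then (M) and (E) hold, and so do all the conclusions above.*

No sparsity or bound on the block lengths is needed. For example, the corollary covers every Gaussian VAR(1) process whose coefficient matrix has norm at most $\theta$ and whose innovation covariance has eigenvalues in a fixed compact subset of $(0,\infty)$.

### 4.2 Dependent extremes

Neither the cross-sectional nor the serial part of (E) can be dropped.

**Proposition 7** *Let $d\to\infty$ through even values, with $n/(d\log^6n)\to\infty$.*

1. *There are iid observations with $\sqrt{n/d}\,\sup|\widehat F-F|\ge\sqrt\pi/2-o_P(1)$. Here $\sqrt\pi/2>0.886>\kappa$.*
2. *There is a process satisfying (M), with $F$ uniform on $[0,1]^d$, such that $\sqrt{n/d}\,\sup|\widehat F-F|\to\sqrt3\,\kappa$ in probability.*

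## 5 Discussion

In growing dimension, and under (E), the penalty for binary splitting can be chosen without estimating any feature of the process. Formula (2) shows exactly how small it may be.

The results are first-order statements in probability, and they say nothing about fixed $d$. We have bounded $\kappa$ and $m(k,k')$ but have not evaluated them. We have not treated the exhaustive estimator, whose criterion involves several cuts at once, or the cost of computing the suprema, which is substantial for large $d$.

## 6 Proofs of theoretical results

The variables $V_j=-\log F_j(X_j)$ are standard exponential. For $\sigma\in[0,\infty]^d$ write
$$\chi_\sigma=\mathbf 1\{V_j\ge\sigma_j\text{ for all }j\},\qquad\bar\chi_\sigma=\chi_\sigma-\mathbb E\chi_\sigma .$$
Since the marginals are continuous, our statistics are almost surely suprema over these indicators. Let $|\cdot|$ denote the $\ell^1$ norm of a vector and put $T_M=[0,M/d]^d$. We have $\chi_\sigma\chi_\tau=\chi_{\sigma\vee\tau}$, and (E) gives
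$$\sup_{\sigma,\tau\in T_M}\big|\mathbb E\chi_\sigma(\mathbf X^{(0)})\chi_\tau(\mathbf X^{(h)})-e^{-|\sigma|-|\tau|}\big|\to0.\tag{3}$$
Taking $\tau=0$ yields $\mathbb E\chi_\sigma=e^{-|\sigma|}+o(1)$ on $T_M$.

Call $(J,J')$ *admissible* if it is a pair as in Theorem 1, or if $J$ is an interval and $J'=\emptyset$. Put
$$\mathcal F=\mathcal F(J,J')=\{\bar\chi_\sigma\bar\chi_\tau:\operatorname{supp}\sigma\subseteq J,\ \operatorname{supp}\tau\subseteq J'\}.$$
When $J'=\emptyset$, the second factor is replaced by $1$, and $m(k,0)$ means $m(k)$. Define
$$Z(f)=\frac1{\sqrt{nd}}\sum_{t=1}^n\big(f(\mathbf X^{(t)})-\mathbb Ef\big),\qquad\Gamma(f,g)=\sum_{h\in\mathbb Z}\operatorname{Cov}\big(f(\mathbf X^{(0)}),g(\mathbf X^{(h)})\big).$$
Let $G$ and $G_F$ be centered Gaussian processes with covariances $\Gamma$ and $\operatorname{Cov}_F$, respectively. By (M), $\Gamma(f,f)\le C\operatorname{Var}f$.

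Constants $C$ may change from line to line. They, and all error terms, are uniform over admissible pairs. Expected Gaussian suprema are understood as suprema over finite subfamilies.

We pass from $Z$ to $G$ in Lemma 10, from $G$ to $G_F$ in Lemma 13, and from $G_F$ to the Brownian sheet in Lemma 14. We begin with a bracketing bound valid for every $F$. For Lebesgue measure, bounds of this order are due to Gnewuch (2008).

**Lemma 8** *For every integer $N\ge1$ there are at most $(e(N+1))^d$ pairs $(\sigma^-,\sigma^+)$, each with $\mathbb E(\chi_{\sigma^-}-\chi_{\sigma^+})\le1/N$, such that every $\sigma$ satisfies $\sigma^-\le\sigma\le\sigma^+$ for one of them.*

**Proof:** Given $\sigma$, proceed by induction on $j$. The function
$$H_j(u)=\mathbb P(V_i\ge\sigma_i^-\text{ for all }i<j,\ V_j<u)$$
is continuous and nondecreasing. Put $k_j=\lfloor NdH_j(\sigma_j)\rfloor$. Let $\sigma_j^-$ and $\sigma_j^+$ be the first points at which $NdH_j$ reaches $k_j$ and $k_j+1$, with value $\infty$ if there is none. Then $\sigma^-\le\sigma\le\sigma^+$ and
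$$\mathbb E(\chi_{\sigma^-}-\chi_{\sigma^+})\le\sum_j\big(H_j(\sigma_j^+)-H_j(\sigma_j^-)\big)\le1/N .$$
The pair is determined by $(k_j)$, and $\sum_jk_j=Nd(1-\mathbb E\chi_{\sigma^-})\le Nd$. There are at most $\binom{Nd+d}{d}\le(e(N+1))^d$ such sequences. □

In particular, the $L^2$ covering numbers of $\mathcal F$ are at most $(C/\epsilon)^{4d}$ for $0<\epsilon<1$.

We use the Sudakov–Fernique inequality with an error term (compare Chatterjee, 2005). If centered Gaussian vectors of length $N$ satisfy $\mathbb E(X_f-X_g)^2\le\mathbb E(Y_f-Y_g)^2+\eta$ for all $f,g$, then
$$\mathbb E\max X\le\mathbb E\max Y+\sqrt{\eta\log N}.\tag{4}$$
This follows from the usual inequality after adding independent $N(0,\eta/2)$ variables to the coordinates of $Y$.

**Lemma 9** *Let $(X_f)_{f\in T}$ be centered Gaussian, with variances at most $C$ and canonical covering numbers at most $(C/\epsilon)^{Cd}$. Suppose that $T$ is divided into at most $e^{\eta d}$ cells. Suppose also that on each cell there is a centered Gaussian process $Y$ with $\mathbb E(X_f-X_g)^2\le\mathbb E(Y_f-Y_g)^2+\eta$. Then*
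$$\mathbb E\sup_TX\le\max_{\rm cells}\mathbb E\sup Y+\omega(\eta)\sqrt d,$$
*where $\omega$ depends only on $C$ and $\omega(\eta)\to0$ as $\eta\to0$.*

**Proof:** By Dudley's bound, restricting $X$ to a minimal $\eta$-net costs at most $C\eta\sqrt{d\log(C/\eta)}$. Apply (4) to the net points in each cell, at a cost of $\sqrt{C\eta d\log(C/\eta)}$. By Gaussian concentration, the expected maximum over the cells exceeds the largest expectation by at most $\sqrt{2C\eta d}$. □

The next proof combines coupling and bracketing, as in Doukhan et al. (1995), with a smoothing of the maximum familiar from spin glasses (Carmona and Hu, 2006).

**Lemma 10** *Under (M) alone,*
$$\max_{(J,J')\ \rm admissible}\Big|\sup_{\mathcal F}|Z|-d^{-1/2}\,\mathbb E\sup_{\mathcal F}G\Big|\to0\quad\text{in probability}.$$

**Proof:** *Coupling.* Divide the time axis into alternating stretches of lengths $L=\lfloor r^{1/5}\rfloor$ and $L'=\lfloor r^{1/6}\rfloor$. By the coupling lemma of Berbee (1979), outside an event of probability at most $2n\beta(L')$, the long stretches coincide with iid copies, and so do the short ones. Let $Z'$ and $Z''$ be the corresponding parts of $Z$, computed from the copies. Outside that event, $Z=Z'+Z''+O(L/\sqrt{nd})$ on all functions bounded by $2$.

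Consider at most $e^{Hd}$ functions, $H\ge1$, bounded by $2$ and with $\mathbb Ef^2\le\delta$. Each stretch contributes at most $4L/\sqrt{nd}$ in absolute value. By (M), $\operatorname{Var}Z'(f)\le C\delta/d$ and $\operatorname{Var}Z''(f)\le CL'/(Ld)$. Bernstein's inequality gives
$$\mathbb E\max|Z'|\le C\Big(\sqrt{H\delta}+\frac{HL}{\sqrt r}\Big),\qquad\mathbb E\max|Z''|\le C\Big(\sqrt{HL'/L}+\frac{HL}{\sqrt r}\Big).\tag{5}$$

*Chaining.* Let $\sigma^k$ be the vector $\sigma^-$ of Lemma 8 for $N=2^k$. The differences $\chi_{\sigma^{j+1}}-\chi_{\sigma^j}$ satisfy (5) with $H=Cj$ and $\delta=2^{1-j}$. Stop at level $\lceil\log_2r\rceil$. There the remainder $g=\chi_{\sigma^-}-\chi_\sigma$ satisfies $0\le g\le g^+:=\chi_{\sigma^-}-\chi_{\sigma^+}$, so
$$|Z'(g)|\le|Z'(g^+)|+\sqrt r\,\mathbb Eg^+\le|Z'(g^+)|+r^{-1/2}.$$
The same holds for $Z''$, and (5) applies to the functions $g^+$. Summing over the levels gives, for fixed $k$,
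$$\mathbb E\sup_\sigma|Z'(\chi_\sigma-\chi_{\sigma^k})|\le e_k+o(1),\qquad e_k=C\sum_{j\ge k}\sqrt{j2^{-j}}.$$
It also gives $\mathbb E\sup_\sigma|Z'(\chi_\sigma)|\le C$ and $\mathbb E\sup_\sigma|Z''(\chi_\sigma)|\to0$. Gaussian chaining gives the two bounds on $Z'$ for $G/\sqrt d$ as well.

Up to an additive constant, a function $f\in\mathcal F$ equals $\chi_\sigma$ or
$$\chi_{\sigma\vee\tau}-(\mathbb E\chi_\tau)\chi_\sigma-(\mathbb E\chi_\sigma)\chi_\tau.$$
Replace each of $\sigma\vee\tau,\sigma,\tau$ by its level $k$ approximation. This produces a class $\mathcal F^k$ of at most $e^{Ckd}$ functions bounded by $2$. For both $Z'$ and $G/\sqrt d$, the largest resulting error, over all $f$ and all admissible pairs, has expectation at most $Ce_k+o(1)$. Since $e_k\to0$, it suffices to treat $S=\max_{\mathcal F^k}|Z'|$ for fixed $k$.

*Gaussian replacement.* For vectors $z$ indexed by $\pm\mathcal F^k$ and fixed $a>0$, put
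$$\Phi(z)=(ad)^{-1}\log\sum_fe^{adz_f}.$$
Then $0\le\Phi(z)-\max z\le Ck/a$. Replace the independent summands of $Z'$, one at a time, by Gaussian vectors with the same covariance. Let $y$ be the current summand or its replacement, and let $z$ be the sum of the others. Write $\langle\cdot\rangle_z$ for the average with weights proportional to $e^{adz_f}$. For $0\le t\le1$,
$$\big|\partial_t^3\Phi(z+ty)\big|\le8(ad)^2\langle|y_f|^3\rangle_{z+ty}\le8(ad)^2\big\langle|y_f|^3e^{ad|y_f|}\big\rangle_z\big\langle e^{ad|y_f|}\big\rangle_z,$$
where the last step uses Jensen's inequality.

The vector $z$ is independent of $y$. Each $y_f$ is bounded by $4L/\sqrt{nd}$, or is Gaussian with at most that standard deviation, and $dL/\sqrt{nd}\to0$. By Cauchy–Schwarz, the right side has expectation at most $C(ad)^2(L/\sqrt{nd})^3$. The first two Taylor terms match in expectation, so the total error is at most $Ca^2L^2/\sqrt r\to0$.

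By (M), $d\operatorname{Cov}(Z'(f),Z'(g))=\Gamma(f,g)+o(1)$ uniformly. Apply (4) in both directions and then let $a\to\infty$. This gives
$$\mathbb ES=d^{-1/2}\,\mathbb E\max_{\mathcal F^k}|G|+o(1).$$
By symmetry and Gaussian concentration, removing the absolute value changes the expectation of the Gaussian maximum by $O(1)$.

*Concentration.* We use Talagrand's inequality in the form of Massart (2000). Let $S$ be the largest absolute coordinate of a sum of independent centered vectors. Suppose that the summands have coordinates bounded by $U$, and that the coordinates of the sum have variances at most $v$. Then, with probability at least $1-2e^{-t}$,
$$|S-\mathbb ES|\le\epsilon\,\mathbb ES+C\sqrt{vt}+C_\epsilon Ut .$$
Here $\mathbb ES\le C$, $v\le C/d$ and $U=o(1/d)$. There are at most $d^4$ admissible pairs, so taking $t=5\log d$ finishes the proof. □

We now use (E). The first step shows that the faces of an orthant at non-extreme quantiles carry little entropy.

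**Lemma 11** *Assume (E) and fix $\eta>0$. There is $M$ such that, for large $n$, the set $[0,\infty]^d$ can be divided into at most $e^{\eta d}$ cells with the following properties. Each cell has a $\{0,1\}$-valued function $w$ and a map $\sigma\mapsto\sigma^\circ\in T_M$ such that*
$$\operatorname{supp}\sigma^\circ\subseteq\operatorname{supp}\sigma,\qquad\mathbb E|\chi_\sigma-w\chi_{\sigma^\circ}|\le\eta .$$
*Moreover, $|\sigma^\circ|$ and $\mathbb E\chi_\sigma$ vary by at most $\eta$ on each cell.*

**Proof:** Let $A=\{j:\sigma_j>M/d\}$. If $|A|>d/\sqrt M$, then (3), applied to $(M/d)\mathbf 1_A$, gives $\mathbb E\chi_\sigma\le e^{-\sqrt M}+o(1)$. For large $M$ this is at most $\eta$. All such $\sigma$ form one cell, with $w=0$ and $\sigma^\circ=0$.

Otherwise put $\sigma^\circ=\sigma\mathbf 1_{A^c}$. Apply Lemma 8 to the coordinates in $A$, with $N=\lceil1/\eta\rceil$, and let $w$ be the upper bracket of $\chi_{\sigma\mathbf 1_A}$. The number of pairs $(A,w)$ is at most
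$$(e(N+1))^{d/\sqrt M}\sum_{k\le d/\sqrt M}\binom dk,$$
which is at most $e^{\eta d/2}$ for large $M$. Subdividing according to $|\sigma^\circ|\in[0,M]$ and $\mathbb E\chi_\sigma\in[0,1]$ multiplies the count by a constant. □

The factor $w$ may depend on the extremes at other times, so lagged covariances need not vanish. The next lemma shows that they take only boundedly many patterns, up to a small error. It is in the spirit of the weak regularity lemma of Frieze and Kannan (1999).

**Lemma 12** *Assume (E), and fix $M$, $h\ge1$ and $\epsilon>0$. For large $n$ the following holds for every random variable $\varphi$ with $|\varphi|\le1$. The set $T_M$ can be divided into at most $N_\epsilon=(1+12/\epsilon)^{144/\epsilon^2}$ classes of diameter at most $\epsilon$ for the pseudometric*
$$\Delta(\sigma,\sigma')=\sup_{\nu\in T_M}\big|\mathbb E\big[\varphi\,(\chi_\sigma-\chi_{\sigma'})(\mathbf X^{(0)})\,\chi_\nu(\mathbf X^{(h)})\big]\big|.$$

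**Proof:** Suppose that $N=\lfloor N_\epsilon\rfloor+1$ points $\sigma(i)$ have pairwise distances greater than $\epsilon/2$, with witnesses $\nu(i,j)$. Let $\mathcal A$ and $\mathcal B$ be the finite σ-fields generated by the variables $\chi_{\sigma(i)}(\mathbf X^{(0)})$ and $\chi_{\nu(i,j)}(\mathbf X^{(h)})$, respectively. The set $T_M$ is closed under $\vee$ and $N$ is fixed. Hence (3) and inclusion–exclusion give
$$\sum_{A,B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|=o(1),$$
where the sum is over atoms. This is uniform in the choice of points and witnesses.

Put $\psi(A,B)=\mathbb E[\varphi\mid A\cap B]$, with value zero on null intersections. The operator
$$\Psi:L^2(\mathcal A)\to L^2(\mathcal B),\qquad(\Psi u)(B)=\sum_A\psi(A,B)u(A)\mathbb P(A),$$
has Hilbert–Schmidt norm at most one. Pairing with the witnesses shows that, for large $n$, the vectors $\Psi\chi_{\sigma(i)}$ are at mutual distance at least $\epsilon/3$.

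At most $144/\epsilon^2$ singular values of $\Psi$ exceed $\epsilon/12$. Project onto the corresponding singular directions. We obtain $N$ points at mutual distance at least $\epsilon/6$ in a unit ball of dimension at most $144/\epsilon^2$. Comparing volumes gives $N\le N_\epsilon$, a contradiction. The balls of radius $\epsilon/2$ around a maximal separated set now give the classes. □

**Lemma 13** *Under (M) and (E), $\mathbb E\sup_{\mathcal F}G=\mathbb E\sup_{\mathcal F}G_F+o(\sqrt d)$.*

**Proof:** Fix $\eta\in(0,1)$, and let $\sigma$ and $\tau$ each range over one cell of Lemma 11. Then $f=\bar\chi_\sigma\bar\chi_\tau$ is within $C\sqrt\eta$ in $L^2$ of
$$\tilde f=(w\chi_{\sigma^\circ}-p)(w'\chi_{\tau^\circ}-p')=\sum_{i=1}^4\varphi_i\,\chi_{\nu_i(f)}.$$
The numbers $p,p'\in[0,1]$ and the functions $\varphi_i$ depend only on the cells, $|\varphi_i|\le1$, and $\nu_i(f)\in T_M$. When $J'=\emptyset$ the same form holds with two terms.

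Choose $h_0\ge1$ with $\sum_{h>h_0}\rho_h\le\eta$. For all $i,i'$ and $1\le h\le h_0$, apply Lemma 12 with $\epsilon=\eta/h_0$ and $\varphi=\varphi_i(\mathbf X^{(0)})\varphi_{i'}(\mathbf X^{(h)})$. Subdivide according to the resulting classes of $\nu_i(f)$, and according to the value of $\mathbb E\tilde f$ to within $\epsilon$. The number of subcells is bounded independently of $n$.

For $f,g$ in one subcell, expanding the product gives
$$\big|\operatorname{Cov}\big((\tilde f-\tilde g)(\mathbf X^{(0)}),(\tilde f-\tilde g)(\mathbf X^{(h)})\big)\big|\le33\,\eta/h_0,\qquad1\le h\le h_0 .$$
The larger lags contribute at most $C\eta$ in total. Since $\Gamma$ is a bounded bilinear form on $L^2$, we obtain
$$|\Gamma(f-g,f-g)-\operatorname{Var}(f-g)|\le C\sqrt\eta .$$
For large $n$ there are at most $e^{3\eta d}$ subcells altogether. Apply Lemma 9 in both directions and let $\eta\to0$. □

From now on we index the reference fields by $\sigma_j=-\log x_j$. A *slice* is a set $\{|\sigma|=s\}$ with $s\in[\log2,1]$.

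**Lemma 14** *Under (E), $\mathbb E\sup_{\mathcal F}G_F=m(|J|,|J'|)+o(\sqrt d)$. Moreover, for $k+k'\le d$, the numbers $m(k)$ and $m(k,k')$ change by $o(\sqrt d)$ if their fields are restricted to the best slice and the best product of two slices, respectively.*

**Proof:** Let $F'$ be a second law with continuous marginals for which $(J,J')$ is admissible and $\mathbb E\chi_\sigma=e^{-|\sigma|}+o(1)$ on each $T_M$. We prove that
$$\mathbb E\sup G_F\le\mathbb E\sup G_{F'}+o(\sqrt d).\tag{6}$$
The argument uses only these properties of $F$ and $F'$. Taking either law to be uniform therefore gives the first assertion.

Put $\delta_s(z)=e^{-s}(1-e^{-sz})$ for $z\in[0,1]$. Its derivative in $s$ has the sign of $1+z-e^{sz}$. This is nonnegative for $s\le\log2$ and nonpositive for $s\ge1$. Thus, if $\bar s$ is the point of $[\log2,1]$ nearest to $s$,
$$\delta_s(z)\le\delta_{\bar s}(z)\le\delta_{\bar s}(1).\tag{7}$$

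*One factor.* Let $\sigma,\sigma'$ be supported on $J$ and lie in one cell of Lemma 11. Under $F$, the variance of $\chi_\sigma$ is within $\eta$ of a constant $v\le1/4$ on the cell. Put
$$\delta=\tfrac12\mathbb E(\bar\chi_\sigma-\bar\chi_{\sigma'})^2,$$
and let $s$ be the infimum of $|\sigma^\circ|$ on the cell. We construct a map $\sigma\mapsto\bar\sigma$ into one slice supported on $J$. Under $F'$, the corresponding variance and half squared distance will be $\bar v+o(1)$ and $\bar\delta+o(1)$, where
$$v\le\bar v+C\eta,\qquad\delta\le\bar\delta+C\eta,\qquad0\le\bar\delta\le\bar v\le1/4.\tag{8}$$

By Lemma 11 and (3), for large $n$,
$$2\delta\le e^{-|\sigma^\circ|}+e^{-|\sigma'^\circ|}-2e^{-|\sigma^\circ\vee\sigma'^\circ|}+3\eta.\tag{9}$$
If $s\le\eta$, this is at most $C\eta$. Map the whole cell to a fixed vector with a single nonzero coordinate, equal to $\log2$. Then $\bar v=1/4$ and $\bar\delta=0$, so (8) holds.

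If $s>\eta$, put $u=\sigma^\circ/|\sigma^\circ|$ and $\bar\sigma=\bar su\in T_{M/\eta}$. Let $z=|u\vee u'|-1$. The assumption on $F'$ gives $\bar v=e^{-\bar s}(1-e^{-\bar s})$ and $\bar\delta=\delta_{\bar s}(z)$. Since $|\sigma^\circ-su|\le\eta$, inequality (9) gives $\delta\le\delta_s(z)+C\eta$. With (7), this proves the last two parts of (8).

For the first part, if $s\le\log2$ then $\bar v=1/4$. Otherwise $\mathbb E\chi_\sigma\le e^{-\bar s}+2\eta$ and $e^{-\bar s}\le1/2$, and we use that $p(1-p)$ increases on $[0,1/2]$.

*Two factors.* Apply this construction to both factors, labelled 1 and 2. When $J'=\emptyset$, take $v_2=\bar v_2=1$ and $\delta_2=\bar\delta_2=0$. The factors are independent. Hence on a product of cells the squared increments of $G_F$ equal $2Q(v,\delta)+O(\eta)$, where
$$Q(v,\delta)=v_1v_2-(v_1-\delta_1)(v_2-\delta_2)=v_1\delta_2+v_2\delta_1-\delta_1\delta_2.\tag{10}$$
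The squared increments of $G_{F'}$ at the image points equal $2Q(\bar v,\bar\delta)+o(1)$.

The function $Q$ is nondecreasing in $v_1,v_2$. It is also nondecreasing in $\delta_1,\delta_2$ on the region $\delta_i\le v_i$. By (8),
$$Q(v,\delta)\le Q(\bar v,\delta\wedge\bar\delta)+C\eta\le Q(\bar v,\bar\delta)+C\eta .$$
Lemma 9 gives (6) on letting $\eta\to0$. Each cell was mapped into a single slice, so the case of two uniform laws gives the second assertion. □

**Proof of Theorem 1:** By Lemmas 10, 13 and 14,
$$\sup_{\mathcal F}|Z|=m(|J|,|J'|)/\sqrt d+o_P(1)$$
uniformly over admissible pairs. When $J'=\emptyset$, the left side is $\sqrt rK_n(J)$. Otherwise $\mathbb E\bar\chi_\sigma\bar\chi_\tau=0$, and
$$\sqrt r\,D_n(J,J')=\sup_{\sigma,\tau}\big|Z(\bar\chi_\sigma\bar\chi_\tau)-r^{-1/2}Z(\chi_\sigma)Z(\chi_\tau)\big|.$$
The last term is uniformly $O_P(r^{-1/2})$, by the chaining bounds in Lemma 10. □

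**Proof of Proposition 2:** Let $g(k,s)$ be the expected supremum of $\mathbb B_k$ on the slice $|\sigma|=s$. On that slice the covariance is $\xi(|\sigma\wedge\sigma'|)$, where $\xi(q)=e^{-2s}(e^q-1)$.

*The limit.* We follow the convexity argument of Guerra and Toninelli (2002). Let $k=k_1+k_2$ and $\gamma=k_1/k$. Restrict $\sqrt k\,\mathbb B_k$ to vectors $(\gamma\sigma,(1-\gamma)\tau)$, with components of dimensions $k_1,k_2$ and $|\sigma|=|\tau|=s$. Writing $q_1=|\sigma\wedge\sigma'|$ and $q_2=|\tau\wedge\tau'|$, its covariance satisfies
$$k\,\xi(\gamma q_1+(1-\gamma)q_2)\le k_1\xi(q_1)+k_2\xi(q_2),$$
with equality on the diagonal. By Sudakov–Fernique, $\sqrt k\,g(k,s)$ is superadditive in $k$. Hence $g(k,s)/\sqrt k$ converges to its supremum. With Lemma 14, this gives
$$m(d)/\sqrt d\to\kappa:=\sup_{k,s}g(k,s)/\sqrt k .$$

*Upper bound on $\kappa$.* We have $\xi(s)-\xi(q)\le e^{-s}(s-q)$. So on a slice, the increments of $\mathbb B_k$ are dominated by those of $e^{-s/2}\sum_jW_j(\sigma_j)$, for independent Brownian motions $W_j$. Since $\mathbb E\sup_{t\ge0}(W(t)-\mu t)=1/(2\mu)$,
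$$g(k,s)\le e^{-s/2}\inf_{\mu>0}\Big(\mu s+\frac k{2\mu}\Big)=\sqrt{2kse^{-s}}\le\sqrt{2k/e}.$$

*Lower bound on $\kappa$.* The field $H(\sigma)=e^{|\sigma|}\mathbb B_d(\sigma)$ has covariance $e^{|\sigma\wedge\sigma'|}-1$. It follows that the fields
$$H_j=H(\sigma_1,\dots,\sigma_j,0,\dots,0)-H(\sigma_1,\dots,\sigma_{j-1},0,\dots,0)$$
are independent. For fixed $\sigma_1,\dots,\sigma_{j-1}$, the field $H_j$ is a Brownian motion in the time
$$t_j=e^{\sigma_1+\dots+\sigma_j}-e^{\sigma_1+\dots+\sigma_{j-1}}.$$

Choose $\sigma_1,\sigma_2,\dots$ successively to maximize $H_j-\mu t_j$, with $\mu=\sqrt{d/2}$. The resulting pairs $(\mu^2t_j,\mu H_j)$ are iid copies of $(T,W(T))$, where $T$ maximizes $W(t)-t$. Differentiating the identity $\mathbb E\sup_t(W(t)-\mu t)=1/(2\mu)$ at $\mu=1$ gives $\mathbb ET=1/2$, and hence $\mathbb EW(T)=1$. By the law of large numbers,
$$\frac{\mathbb B_d(\sigma)}{\sqrt d}=\frac{d^{-1/2}\sum_jH_j}{1+\sum_jt_j}\longrightarrow\frac{\sqrt2}2$$
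in probability. As $\sup\mathbb B_d\ge0$, we get $\kappa\ge1/\sqrt2$.

*Upper bound in (1).* On a product of slices, (10) is at most $(\delta_1+\delta_2)/4$. So the increments of $\mathbb B_{k,k'}$ are dominated by those of $(\mathbb B_k+\mathbb B_{k'})/2$, with independent summands. Now use $g(k,s)\le\kappa\sqrt k$ and Lemma 14.

*Lower bound in (1).* Fix $s\in[\log2,1]$ and put $c(x)=\xi(sx)/\xi(s)$ on $[0,1]$. This function is log-concave and at most one. Also $c(x)\ge x^2$, because $(e^t-1)/t^2$ decreases on $(0,1]$. For $0\le\gamma\le1/2$ we therefore have
$$c(\gamma x+(1-\gamma)y)\ge c(x)^{1/2}c(y)\ge x\,c(y)\ge(2^x-1)\,c(y).\tag{11}$$

Write the points of the slice of $\mathbb B_{k+k'}$ as $(\gamma su_1,(1-\gamma)su_2)$, where $u_1,u_2$ have dimensions $k,k'$ and norm one. Divide the slice into $O(1/\eta)$ cells on which $\gamma$ varies by at most $\eta$. Fix a cell and a value $\gamma$ in it. Suppose that $\gamma\le1/2$; otherwise exchange the two sides.

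Map the points of the cell to $((\log2)u_1,su_2)$. Put $x=|u_1\wedge u_1'|$ and $y=|u_2\wedge u_2'|$. The covariances of $\mathbb B_{k+k'}/2$ on the cell, and of $\mathbb B_{k,k'}$ at the images, are respectively
$$\tfrac14\xi(s)\,c(\gamma x+(1-\gamma)y)+O(\eta)\qquad\text{and}\qquad\tfrac14\xi(s)(2^x-1)c(y).$$
The variances are equal. By (11) and Lemma 9, $g(k+k',s)\le2m(k,k')+o(\sqrt d)$, uniformly in $s$. Take the supremum over $s$. □

**Proof of Theorem 4:** Enlarging $J$ or $J'$ cannot decrease $D_n(J,J')$, since thresholds may tend to infinity. For every cut $u$ of a block $B$,
$$\Big|D_n(B_{\le u},B_{>u})-\sup|F_B-F_{B_{\le u}}F_{B_{>u}}|\Big|\le3K_n(B)\le3\kappa\sqrt{b/n}+o_P(\sqrt{d/n}).\tag{12}$$
This is uniform in $B$ and $u$, by Theorem 1 and Proposition 2.

For part 1, let $I$ attain the maximum in (2), and suppose that $\widehat U_n=U^*$. Some interval containing $I$ is divided by the algorithm at a cut $u$ of $I$, and $u\in U^*$. By monotonicity and Theorem 1,
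$$\lambda_n/2\ge D_n(I_{\le u},I_{>u})\ge\lambda_n^*/2-o_P(\sqrt{d/n}).$$
This has probability tending to zero.

For part 2, the following two statements hold with probability tending to one. By Theorem 1, every union of two or more consecutive blocks has a cut in $U^*$ with statistic below $\lambda_n/2$. By (12) and monotonicity, in every union of consecutive blocks, all cuts outside $U^*$ have statistic above $\lambda_n/2$. By induction, the algorithm cuts only at points of $U^*$ and stops exactly at the blocks.

For part 3, (12) shows that, with probability tending to one, a block attaining $\alpha$ has a cut with statistic below $\lambda_n/2$. That block cannot be a terminal interval, so $\widehat U_n\ne U^*$. □

**Proof of Corollary 5:** By (1), $\lambda_n^*\le(\sqrt2\kappa+o(1))\sqrt{d/n}$, and $\sqrt2\kappa\le2/\sqrt e<1.214$. Also $6.4-6\kappa>1.25$. Part 1 follows from Theorem 4.

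Now let $b=o(d)$. Cutting each $I$ in (2) after its first block gives
$$\sqrt n\lambda_n^*\le\kappa(\sqrt b+\sqrt d)+o(\sqrt d).$$
Taking $I=\{1,\dots,d\}$ and using the lower bound in (1) gives $\sqrt n\lambda_n^*\ge\kappa\sqrt d-o(\sqrt d)$. Theorems 1 and 4 now give all the claims except the last.

Let $u$ be any cut of $\{1,\dots,d\}$. There is an admissible pair of nonempty intervals, on opposite sides of $u$, with total length at least $d-b$. This is clear if $u\in U^*$. Otherwise, discard the part of the block of $u$ lying to its right, or the part to its left if that block is the last. By monotonicity, Theorem 1 and (1), every cut of the initial interval has statistic at least $(\kappa/2-o_P(1))\sqrt{d/n}$, uniformly. So with probability tending to one no cut is made. □

**Proof of Corollary 6:** The covariance matrix of any finite collection of distinct variables $Y_j^{(t)}$ has its spectrum in a fixed interval $[c,C']$. For Gaussian vectors, maximal correlation equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). Hence $\rho(h)\le C\theta^h/c$.

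The canonical correlations $\varrho_i$ between finite pieces of the past and the future, at distance $h$, satisfy
$$\sum_i\varrho_i^2\le c^{-2}d\sum_{k\ge h}(k-h+1)C^2\theta^{2k}\le C''d\,\theta^{2h}.$$
When this is at most $1/2$, it bounds the mutual information $-\frac12\sum_i\log(1-\varrho_i^2)$. Pinsker's inequality then gives $\beta(h)\le C\sqrt d\,\theta^h$. Since $r^{1/6}/\log n\to\infty$, (M) follows.

Let $(r_{ij})$ be the correlation matrix of $(\mathbf Y^{(0)},\mathbf Y^{(h)})$. Its spectrum is bounded away from zero and infinity. Thus $\sum r_{ij}^2\le Cd$, and $|r_{ij}|\le r_0<1$ for $i\ne j$. The standardized thresholds in (E) are all at least the normal quantile $u$ of order $1-M/d$, and $e^{-u^2}\le Cd^{-2}\log d$.

The normal comparison lemma (Leadbetter et al., 1983, Theorem 4.2.1) bounds the absolute difference in (E) by
$$C\sum_{i<j}|r_{ij}|\exp\Big(-\frac{u^2}{1+|r_{ij}|}\Big).$$
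By Cauchy–Schwarz, $\sum|r_{ij}|\le Cd^{3/2}$. So the terms with $|r_{ij}|\le1/5$ contribute at most $Cd^{3/2}(d^{-2}\log d)^{5/6}\to0$. There are at most $Cd$ other terms, and they contribute at most $Cd(d^{-2}\log d)^{1/(1+r_0)}\to0$. □

**Proof of Proposition 7:** For part 1 we mix $d/2$ copies of the bivariate antidiagonal law considered by Adler and Brown (1986). Choose $k$ uniformly in $\{1,\dots,d/2\}$ and $U$ uniformly in $[0,1]$. Set $(X_{2k-1},X_{2k})=(1+U,2-U)$, and let the other coordinates be independent and uniform on $[0,1]$. Orthants with corner in $[1,2]^d$ select an arbitrary interval of values of $U$, separately for each $k$.

Represent $G_F(\mathbf 1_A)$ as $\mathcal W(A)-\mathbb P(A)\mathcal W(\mathbb R^d)$, where $\mathcal W$ is white noise with intensity $F$. By Lévy's theorem,
$$\mathbb E\max_{0\le s\le t\le1}(W(t)-W(s))=\mathbb E\max_{[0,1]}|W|=\sqrt{\pi/2}.$$
Therefore
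$$\mathbb E\sup G_F\ge\frac d2\sqrt{\frac2d}\sqrt{\frac\pi2}-1=\frac{\sqrt{\pi d}}2-1,$$
and Lemma 10 applies.

For part 2, let the process repeat its previous value with probability $1/2$, and otherwise take a fresh uniform value. Then $\rho(h),\beta(h)\le2^{-h}$ and $\Gamma=3\operatorname{Cov}_F$. Apply Lemma 10 and Proposition 2. □

## References

Adler, R. J. and Brown, L. D. (1986). Tail behaviour for suprema of empirical processes. *Annals of Probability*, 14:1–30.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, Amsterdam.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Annals of Mathematical Statistics*, 35:502–516.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73.

Blum, J. R., Kiefer, J., and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Annals of Mathematical Statistics*, 32:485–498.

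Carmona, P. and Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Annales de l'IHP Probabilités et Statistiques*, 42:215–222.

Castro, B. M., Lemes, R. B., Cesar, J., Hünemeier, T., and Leonardi, F. (2018). A model selection approach for multiple sequence segmentation and dimensionality reduction. *Journal of Multivariate Analysis*, 167:319–330.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Doerr, B. (2014). A lower bound for the discrepancy of a random point set. *Journal of Complexity*, 30:16–20.

Doukhan, P., Massart, P., and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Annales de l'IHP Probabilités et Statistiques*, 31:393–427.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19:175–220.

Gnewuch, M. (2008). Bracketing numbers for axis-parallel boxes and applications to geometric discrepancy. *Journal of Complexity*, 24:154–172.

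Guerra, F. and Toninelli, F. L. (2002). The thermodynamic limit in mean field spin glass models. *Communications in Mathematical Physics*, 230:71–79.

Heinrich, S., Novak, E., Wasilkowski, G. W., and Woźniakowski, H. (2001). The inverse of the star-discrepancy depends linearly on the dimension. *Acta Arithmetica*, 96:279–302.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, 11:649–660.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and its Applications*, 5:204–208.

Leadbetter, M. R., Lindgren, G., and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

Leonardi, F., Lopez-Rosenfeld, M., Rodriguez, D., Severino, M. T. F., and Sued, M. (2021). Independent block identification in multivariate time series. *Journal of Time Series Analysis*, 42:19–33.

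Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability*, 28:863–884.

Ryabko, D. (2017). Independence clustering (without a matrix). arXiv:1703.06700.

Simpson, P. B. (1951). Note on the estimation of a bivariate distribution function. *Annals of Mathematical Statistics*, 22:476–478.

Suzuki, K. (2026). Asymptotically optimal bracketing covers for anchored boxes with applications to star discrepancy. arXiv:2608.00899.

Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.

Yao, S., Zhou, Y., and Zhang, Y. (2026). A spectral boundary for independence learnability. arXiv:2610.38999.
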